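\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath}
\usepackage[T1]{fontenc}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title{Universal kernels on Riemannian symmetric spaces via local averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal kernels via local averaging}
\institute{}
\maketitle

\begin{abstract}
A kernel is universal when its reproducing kernel Hilbert space is dense in a prescribed space of functions. Steinert, Said and Mostajeran obtained $L^2$-, $\mathcal{C}_c$- and $\mathcal{C}_0$-universality theorems for invariant kernels with positive spectral density on symmetric spaces of non-compact type. We give a short proof of all three. Density in $L^2$ follows from the Plancherel theorem, and averaging over isometries close to the identity turns $L^2$ approximation into uniform approximation. The proof needs no Sobolev theory, no Fourier description of the reproducing kernel Hilbert space and no Fourier analysis of measures. It also shows that the two decay assumptions in the original statements can be dropped.
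\end{abstract}

\section{Introduction}

The functions available to a kernel method on a space $X$ are built from the sections $k_x = k(x,\cdot)$ of a positive-definite kernel $k$. Their span
\begin{equation*}
 \mathcal{K} := \operatorname{span}_{\C}\{k_x : x\in X\}, \qquad \langle k_x,k_y\rangle_k := k(x,y),
\end{equation*}
has as its completion the reproducing kernel Hilbert space (RKHS) $\Hk$, a space of functions in which $h(y)=\langle h,k_y\rangle_k$~\cite{aronszajn}. Universality asks that $\Hk$ be dense in a given function space. For translation-invariant kernels on Euclidean spaces and Abelian groups, spectral criteria for this property are given in~\cite{carmeli,sriperumbudur}.

Two approaches have been taken on symmetric spaces of non-compact type. Steinert, Said and Mostajeran~\cite{steinert} identify $\Hk$ with a weighted $L^2$ space in the Fourier domain. They reach uniform approximation through the spectral description of Sobolev spaces and the Sobolev embedding theorem on manifolds, assuming that the spectral density decays fast enough. Said, Da Costa, Steinert and Mostajeran~\cite{said} start instead from the dual criterion of~\cite{sriperumbudur}, which tests the kernel against all finite measures. They rewrite it using principal series representations and prove a uniqueness theorem for the group Fourier transform of measures. Their theorem concerns integrable kernels, whose densities are analytic. It therefore does not contain the results of~\cite{steinert}, although its proof can be adapted to them.

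Here, we show that the step from $L^2$ to uniform approximation requires no Fourier analysis. The average of a function over a small neighbourhood of the identity in the isometry group is controlled at every point by the $L^2$-norm of that function, by the Cauchy--Schwarz inequality. When $k$ is invariant, this averaging maps $\mathcal{K}$ into $\Hk$. It is then enough to know that $\mathcal{K}$ is dense in $L^2$, which is a direct consequence of the Plancherel theorem.

Both devices are classical. The $L^2$ argument is the usual proof of Wiener's theorem on translates in $L^2(\mathbb{R})$~\cite{wiener}; see~\cite{mohanty,sitaram} for Wiener-type theorems on symmetric spaces. Regularisation by convolution is the standard way to pass from density of translates in $L^p(\mathbb{R})$ to density for larger exponents, in the closure problem studied by Beurling~\cite{beurling}. Our contribution is to observe that these two devices suffice to prove the theorems of~\cite{steinert}, under weaker assumptions.

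\section{Background and Notation}\label{background}

We use three textbook facts about symmetric spaces. They are stated below as (\ref{product}), (\ref{plancherel}) and (\ref{haar}).

\subsection{Kernels via spectral densities}

Let $X=G/K$ be a symmetric space of non-compact type and dimension $n$. Here $G$, the identity component of the isometry group, is semisimple, and $K$ is the compact stabiliser of a point $o$. Fix an Iwasawa decomposition $G=K\exp(\mathfrak{a})N$, and define $H(g)\in\mathfrak{a}$ by $g\in K\exp(H(g))N$. Write $\rho$ for the half-sum of the positive roots with multiplicities, $\mathfrak{a}^*_+$ for the positive Weyl chamber in the dual of $\mathfrak{a}$, and $B=K/M$, where $M$ is the centraliser of $\mathfrak{a}$ in $K$. The space $\A=\mathfrak{a}^*_+\times B$ carries the Plancherel measure $d\nu=|c(\lambda)|^{-2}d\lambda\,db$, with $c$ the Harish-Chandra function.

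To a point $x=g\cdot o$ we attach the function on $\A$ given by
\begin{equation*}
 e_x(\lambda,b) := e^{(i\lambda-\rho)(H(g^{-1}b))}.
\end{equation*}
It is jointly continuous in $(x,\lambda,b)$, and its modulus does not depend on $\lambda$. Since $B$ is compact,
\begin{equation}\label{local}
 \sup_{x\in C}\,\|e_x\|_\infty<\infty \qquad\text{for every compact } C\subset X.
\end{equation}
Let $^*$ denote complex conjugation. The spherical functions $\phi_\lambda$ satisfy the identity \cite[Ch.~IV, Lemma~4.4]{helgasonGGA}
\begin{equation}\label{product}
 \int_B e_{g_1\cdot o}(\lambda,b)\,e^*_{g_2\cdot o}(\lambda,b)\,db=\phi_\lambda(g_1^{-1}g_2),\qquad g_1,g_2\in G.
\end{equation}

\begin{definition}
The kernel with spectral density $\psi\in L^1(\A,\nu)$, $\psi\geq 0$, is
\begin{equation}\label{kernel}
 k(x,y)=\int_\A \psi\,e_x\,e_y^*\,d\nu .
\end{equation}
\end{definition}

This kernel is positive-definite, being the Gram kernel of the vectors $\sqrt{\psi}\,e_x$ in $L^2(\A,\nu)$. It is continuous by (\ref{local}) and dominated convergence. If $\psi$ depends only on $\lambda$, integrating first over $B$ and using (\ref{product}) shows that $k(g_1\cdot o,g_2\cdot o)$ depends only on $g_1^{-1}g_2$. In that case $k$ is $G$-invariant: $k(g\cdot x,g\cdot y)=k(x,y)$.

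\subsection{The Helgason-Fourier transform}

Write $L^2(X)$ and $L^p(\A)$ for the Lebesgue spaces of the Riemannian volume and of $\nu$. For $f$ in the space $\mathcal{C}_c(X)$ of continuous functions with compact support, put
\begin{equation*}
 \F[f](\lambda,b):=\int_X f(x)\,e_x(\lambda,b)\,\vol(dx).
\end{equation*}
With $d\lambda$ suitably normalised, the Plancherel theorem \cite[Ch.~III, Theorem~1.5]{helgasonGASS} states that
\begin{equation}\label{plancherel}
 \F \text{ extends to a unitary map from } L^2(X) \text{ onto } L^2(\A).
\end{equation}

\subsection{Haar measure}

The Haar measure of $G$ can be normalised so that, for measurable $f\geq0$,
\begin{equation}\label{haar}
 \int_G f(g\cdot y)\,dg=\int_X f\,d\vol \qquad\text{for every } y\in X.
\end{equation}
For $y=o$ this is the integration formula on $G/K$. It holds for all other $y$ because Haar measure on a semisimple group is also right-invariant \cite[Ch.~I, \S1]{helgasonGGA}. We write $|U|$ for the Haar measure of $U\subset G$.

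\section{Main results}\label{main}

\subsection{$L^2$-universality}

\begin{definition}
We call $k$ $L^2$-universal if $\Hk$ is a dense subspace of $L^2(X)$.
\end{definition}

\begin{theorem}\label{l2}
Let $\psi$ be independent of $b$, bounded, $\nu$-integrable and strictly positive $\nu$-a.e., and let $k$ be the kernel (\ref{kernel}). Then $\Hk\subset L^2(X)$, and $\mathcal{K}$ is dense in $L^2(X)$. In particular, $k$ is $L^2$-universal.
\end{theorem}

A bounded integrable function is square-integrable, so these are exactly the assumptions of \cite[Theorem~2]{steinert}.

\subsection{Universality for continuous functions}

Let $\mathcal{C}_0(X)$ be the space of continuous functions vanishing at infinity, with the supremum norm. It is the uniform closure of $\mathcal{C}_c(X)$.

\begin{definition}
We call a continuous kernel $k$
\begin{enumerate}
 \item $\mathcal{C}_c$-universal if, on each compact subset of $X$, every continuous function on $X$ is a uniform limit of elements of $\Hk$;
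 \item $\mathcal{C}_0$-universal if $\Hk$ is a dense subspace of $\mathcal{C}_0(X)$.
\end{enumerate}
\end{definition}

The following lemma reduces both properties to the $L^2$ case. It makes no reference to a spectral density.

\begin{lemma}\label{averaging}
Let $k$ be a continuous, $G$-invariant, positive-definite kernel for which $\mathcal{K}$ is a dense subspace of $L^2(X)$. Then $k$ is $\mathcal{C}_c$-universal and $\mathcal{C}_0$-universal.
\end{lemma}

The kernel of Theorem~\ref{l2} is continuous, invariant and positive-definite by Section~\ref{background}. Combining that theorem with the lemma gives the main result.

\begin{theorem}\label{uniform}
Under the assumptions of Theorem~\ref{l2}, the kernel (\ref{kernel}) is $\mathcal{C}_c$-universal and $\mathcal{C}_0$-universal.
\end{theorem}

This contains Theorem~3 and Corollary~1 of~\cite{steinert}. The former assumes in addition that $\psi(\lambda)=\mathcal{O}(\langle\lambda\rangle^{-2s})$ for some $s>n/2$, where $\langle\lambda\rangle^2=\|\lambda\|^2+\|\rho\|^2$. The latter further assumes that $k_x\in\mathcal{C}_0(X)$ for all $x$, which is now part of the conclusion.

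\section{Examples}\label{examples}

The results quoted in this section serve only to check the assumptions on $\psi$. They play no part in the proofs of Section~\ref{proofs}.

\subsection{Heat and Mat\'ern kernels}

Up to positive constants, these kernels have densities $\exp(-t\langle\lambda\rangle^2)$ and $(t+\langle\lambda\rangle^2)^{-s}$, with $t>0$ and $s>n/2$~\cite{azangulov}. Both are positive and bounded. They are integrable because $|c(\lambda)|^{-2}=\mathcal{O}(\langle\lambda\rangle^{n-\dim\mathfrak{a}})$ \cite[Ch.~IV, Proposition~7.2]{helgasonGGA}. The kernels are therefore universal in all three senses, and no estimate of their behaviour at infinity is needed.

\subsection{Beta-prime kernels}

These are defined on cones of covariance matrices, which have the form $X\times\mathbb{R}$. Replace $G$ by $G\times\mathbb{R}$, $\lambda$ by $(\lambda,\xi)$, $d\nu$ by $d\nu\,d\xi/2\pi$, and attach to $(x,t)$ the function $e_x(\lambda,b)e^{i\xi t}$. Properties (\ref{local}), (\ref{product}), (\ref{plancherel}) and (\ref{haar}) pass to the product, so our proofs apply unchanged. The Beta-prime density recorded in \cite[Section~4.2]{steinert} is a constant times the squared modulus of a product of Gamma functions. It is continuous, positive and exponentially decreasing, and all three universality properties follow.

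\subsection{Integrable kernels}

Let $k\neq0$ be a continuous, invariant, positive-definite kernel on $X$, with $k_o$ integrable. By the $L^1$-Godement theorem~\cite{dacosta}, $k$ has the form (\ref{kernel}), where $\psi\geq 0$ is integrable and is a constant multiple of the spherical transform of $k_o$. The spherical transform of an integrable $K$-invariant function is bounded and real-analytic on $\mathfrak{a}^*$ (see \cite[Ch.~IV]{helgasonGGA} and \cite[Lemma~4.1]{said}). Hence $\psi>0$ almost everywhere, and $k$ is $\mathcal{C}_0$-universal by Theorem~\ref{uniform}.

This recovers \cite[Theorem~4.1]{said}, without assuming that $k$ is real or vanishes at infinity. The use of Godement's theorem and of analyticity is taken from~\cite{said}, and Theorem~\ref{uniform} replaces the rest of that argument.

\section{Proofs}\label{proofs}

\begin{proof}[of Theorem~\ref{l2}]
For $u\in L^1(\A)\cap L^2(\A)$, we have
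\begin{equation}\label{inverse}
 \F^{-1}[u](y)=\int_\A u\,e_y^*\,d\nu \qquad\text{for almost every } y\in X.
\end{equation}
Indeed, both sides are locally integrable, and both give $\langle u,\F[f]\rangle_{L^2(\A)}$ when integrated against $f^*$ with $f\in\mathcal{C}_c(X)$. For the left side this is (\ref{plancherel}), and for the right side it is Fubini's theorem, justified by (\ref{local}).

Taking $u=\psi e_x$ in (\ref{inverse}) shows that $k_x\in L^2(X)$ and $\F[k_x]=\psi e_x$. If $f\in L^2(X)$ is orthogonal to $\mathcal{K}$, it follows that
\begin{equation*}
 0=\langle f,k_x\rangle_{L^2(X)}=\int_\A \psi\,\F[f]\,e_x^*\,d\nu \qquad\text{for all } x\in X.
\end{equation*}
Since $\psi$ is square-integrable and bounded, $\psi\F[f]$ lies in $L^1(\A)\cap L^2(\A)$, so (\ref{inverse}) gives $\psi\F[f]=0$. As $\psi>0$ almost everywhere, $f=0$. Thus $\mathcal{K}$ is dense in $L^2(X)$.

Finally, for $h=\sum_j a_jk_{x_j}\in\mathcal{K}$ and $p=\sum_j a_je_{x_j}$,
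\begin{equation*}
 \|h\|_{L^2(X)}^2=\int_\A\psi^2|p|^2\,d\nu\leq\|\psi\|_\infty\int_\A\psi\,|p|^2\,d\nu=\|\psi\|_\infty\|h\|_k^2 .
\end{equation*}
Convergence in $\Hk$ implies pointwise convergence, so Fatou's lemma extends this bound to all $h\in\Hk$. Hence $\Hk\subset L^2(X)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{averaging}]
Since $k$ is continuous, so is the map $x\mapsto k_x$ from $X$ to $\Hk$. By invariance, $\|k_x\|_k^2=k(o,o)$ for all $x$. The formula $h(x)=\langle h,k_x\rangle_k$ then shows that elements of $\Hk$ are continuous, and that convergence in $\Hk$ implies uniform convergence.

For a compact neighbourhood $U$ of the identity in $G$ and $f\in L^2(X)$, set
\begin{equation*}
 A_Uf(y):=\frac{1}{|U|}\int_U f(g\cdot y)\,dg .
\end{equation*}
This average has three properties, in which limits are taken as $U$ shrinks to the identity.
\begin{enumerate}
\item[(a)] \emph{For $f\in L^2(X)$, $\|A_Uf\|_\infty\leq|U|^{-1/2}\|f\|_{L^2(X)}$.} This is the Cauchy--Schwarz inequality on $U$, followed by (\ref{haar}) applied to $|f|^2$.

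\item[(b)] \emph{For $f\in\mathcal{C}_c(X)$, $A_Uf\in\mathcal{C}_c(X)$ and $A_Uf\to f$ uniformly.} Indeed, for a fixed compact neighbourhood $U_0$ of the identity, $(g,y)\mapsto f(g\cdot y)$ is continuous and compactly supported on $U_0\times X$, hence uniformly continuous.

\item[(c)] \emph{For $x\in X$, $A_Uk_x\in\Hk$ and $A_Uk_x\to k_x$ in $\Hk$.} Indeed, invariance gives $k_x(g\cdot y)=k_{g^{-1}\cdot x}(y)$. Point evaluations are bounded on $\Hk$, so $A_Uk_x$ is the mean over $U$ of the continuous $\Hk$-valued function $g\mapsto k_{g^{-1}\cdot x}$.
\end{enumerate}

Let $f\in\mathcal{C}_c(X)$ and $\epsilon>0$. By (b), choose $U$ with $\|f-A_Uf\|_\infty<\epsilon$. Then choose $h\in\mathcal{K}$ with $\|f-h\|_{L^2(X)}<\epsilon\,|U|^{1/2}$. The function $A_Uh$ belongs to $\Hk$ by (c), and (a) yields
\begin{equation*}
 \|f-A_Uh\|_\infty\leq\|f-A_Uf\|_\infty+\|A_U(f-h)\|_\infty<2\epsilon .
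\end{equation*}
So the uniform closure of $\Hk$ contains $\mathcal{C}_c(X)$, and therefore $\mathcal{C}_0(X)$. On a given compact set, every continuous function on $X$ agrees with an element of $\mathcal{C}_c(X)$. This proves $\mathcal{C}_c$-universality.

For $\mathcal{C}_0$-universality, it remains to check that $\Hk\subset\mathcal{C}_0(X)$. As $\mathcal{C}_c(X)$ is dense in $L^2(X)$, (a) and (b) show that $A_U$ maps $L^2(X)$ into $\mathcal{C}_0(X)$. By (c), each $k_x$ is then a uniform limit of functions in $\mathcal{C}_0(X)$. Thus $\mathcal{K}\subset\mathcal{C}_0(X)$, and every element of $\Hk$ is a uniform limit of elements of $\mathcal{K}$. \qed
\end{proof}

\end{document}
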